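# Stable Resource-Aware Protocols Have Unbounded Price of Anarchy for Convex Costs on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A resource-aware cost-sharing protocol is designed with full knowledge of the network, but each edge sees only its own users. Christodoulou, Gkatzelis, Latifian and Sgouritsa asked whether such a protocol can use overcharging to achieve a constant price of anarchy (PoA) in symmetric games on directed acyclic graphs with convex costs. Their lower bound was 1.18. We show that no finite bound is possible. On one graph with eight vertices and suitable costs $w_e\ell^d$, every stable protocol with non-negative shares has PoA at least $2^{d/4}/8$, even if at most four of twenty potential players are ever active.

We also prove two classifications. Among classes of two-terminal acyclic graphs closed under substitution and topological minors, convex costs admit a bounded PoA exactly when all the graphs are series-parallel. For any class of positive cost functions closed under scaling, stable protocols that use only the ranks of the players can bound the PoA on acyclic graphs by a function of the number of players exactly when equal sharing does. Finally, the optimal PoA of directed multicast games with concave costs is exactly $n$, for $n$ players drawn from a universe of quadratic size.

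## 1 Introduction

In a network cost-sharing game [1], each player selects a path from her source to her sink. The cost of an edge depends on its number of users, and a protocol decides what each of them pays. Chen, Roughgarden and Valiant [3] proposed choosing this protocol so that all the resulting equilibria are efficient.

What the designer can achieve depends on what she knows. An *oblivious* protocol knows nothing beyond the edge at hand, whereas an *omniscient* one knows the whole instance. *Resource-aware* protocols [5, 6] lie in between. They may be tailored to the graph and to all of its cost functions, but an edge does not learn who is active elsewhere.

Christodoulou, Gkatzelis, Latifian and Sgouritsa [4] studied these protocols in symmetric games, where all players share a source and a sink. For concave costs they obtained a PoA of $2+\varepsilon$ on every directed acyclic graph (DAG). For convex costs they obtained a PoA of 1, but only on series-parallel graphs.

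**Overcharging.** The protocol of [4] for concave costs may collect more than an edge costs, and the excess counts toward the PoA. For convex costs on DAGs, they proved a lower bound of $\Omega(n)$ without overcharging, where $n$ is the number of players, but only 1.18 with it. They asked whether overcharging makes a constant PoA possible. A positive answer would have meant that knowing the network suffices to route selfish users efficiently under both economies and diseconomies of scale.

### 1.1 Our Results

Throughout, cost shares are non-negative, overcharging is allowed, and protocols are *stable*, meaning that a pure equilibrium always exists.

Our main result answers the question for **convex cost functions** in the negative (Section 4). We give a DAG with 8 vertices and 14 edges on which the PoA cannot be bounded at all. With suitable costs $w_e\ell^d$, where $w_e>0$, every resource-aware protocol has PoA at least $2^{d/4}/8$. The proof needs a universe of 20 potential players, of whom at most four are active. In particular, no function of $n$ and the size of the graph bounds the PoA. For such universes, this also replaces the $\Omega(n)$ bound above, and the $\sqrt n$ bound of [4] for convex multicast games, by infinity.

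It follows that the series-parallel theorem of [4] cannot be extended, even approximately, to any larger class of DAGs closed under substitution and topological minors.

We then consider **general classes of cost functions** that are positive and closed under scaling (Section 5). If $c(n)/c(1)$ is bounded over the class for each $n$, equal sharing already has a PoA bounded in terms of $n$. Otherwise, on a fixed DAG with a fixed number of players, no *rank-based* protocol has a bounded PoA. This covers, for instance, linear or constant costs with any given capacity. Rank-based protocols distinguish players only through a global ordering, and they include all the protocols of [4].

For arbitrary protocols on an infinite universe, we obtain the same conclusion for additive $\varepsilon$-equilibria, for every $\varepsilon>0$. We do not settle the case of exact equilibria of arbitrary protocols when $c(2)/c(1)$ is bounded but a later ratio is not.

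For **multicast games with concave cost functions**, we raise the lower bound of [4] from $\sqrt n$ to $n$, which is tight (Section 6). Our instance has $O(n^2)$ potential players, so the improvement is in terms of the active players.

## 2 Related Work

Resource-aware protocols were introduced by Christodoulou and Sgouritsa [6], who also used Ramsey theory to prove lower bounds against them. Christodoulou, Gkatzelis and Sgouritsa [5] studied them on parallel links. The closest work to ours is [4], whose 1.18 bound uses the Braess graph together with a direct edge. Our main construction starts from that graph.

Later papers gave the designer some information about the demand. Gkatzelis, Pountourakis and Sgouritsa [9] considered parallel links with two known users or a known arrival distribution. Gkatzelis, Kollias, Sgouritsa and Tan [8] obtained a PoA of $\min\{4(\delta+1),4n\}$ for arbitrary non-decreasing costs on series-parallel graphs, given a prediction of $n$ with error $\delta$. Our main theorem shows that neither term extends to DAGs.

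Unbounded inefficiency was already known for protocols that are fixed before the network. Feldman and Ron [7] proved it for equal sharing in capacitated networks that are not series-parallel, and Hanaka, Hirose and Ono [11] gave a version for DAGs. Klimm and Schmand [13] proved it for all uniform protocols with convex costs and two players. In those results the network is built to defeat a given protocol. Here the designer sees the network first and may program every edge separately.

Our multicast instance is in the spirit of the lower bound for universal set cover of Jia et al. [12].

## 3 Preliminaries

A network is a directed graph in which each edge $e$ has a non-decreasing cost function $c_e$ with $c_e(0)=0$. The value $\infty$ is allowed. There is a universe $\mathcal N$ of potential players, and an *instance* is a finite non-empty set $N\subseteq\mathcal N$ of active players. A profile $\mathbf S$ assigns to each active player a path from her source to her sink. In *symmetric* games all players have the same source $s$ and sink $t$. In *multicast* games only the sink is common.

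**Resource-Aware Protocols.** Knowing the network and $\mathcal N$, the designer chooses a share $\xi_{ie}(X)\ge 0$ for every edge $e$, finite set $X\subseteq\mathcal N$ and player $i\in X$, subject to
$$\sum_{i\in X}\xi_{ie}(X)\ \ge\ c_e(|X|).$$
Strict inequality is overcharging. A player's payment is the sum of her shares along her path, each evaluated at the set of users of that edge.

**Pure Nash Equilibrium.** A profile is an *equilibrium* if no player can lower her payment by changing her path. It is an *$\varepsilon$-equilibrium* if no player can lower it by more than $\varepsilon$. A protocol is *stable* if every instance has an equilibrium.

**Price of Anarchy.** The cost of a profile is $\sum_e c_e(\ell_e)$, where $\ell_e$ is the number of users of $e$. Its minimum is denoted by $\mathrm{OPT}$, or by $\mathrm{OPT}(n)$ in a symmetric instance with $n$ players. The PoA is the supremum, over instances with finite optimum and their equilibria, of the total payment divided by $\mathrm{OPT}$.

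**Global Ordering.** A protocol is *rank-based* if there is an ordering of $\mathcal N$ such that $\xi_{ie}(X)$ depends only on $e$, on $|X|$, and on the rank of $i$ in $X$. Equal sharing is rank-based, and it is stable for finite costs [14]. Only Section 5 uses this restriction.

## 4 Directed Acyclic Graphs with Convex Cost Functions

The *Braess graph* has edges $(s,u),(u,v),(v,t),(s,v),(u,t)$. Suppose that sharing an edge is very expensive, and add a costly direct edge $(s,t)$. A natural candidate for a bad equilibrium places one player on $suvt$ and another on the direct edge. A resource-aware protocol can break this profile by using opposite priorities on $(s,u)$ and $(v,t)$. The second player can then always enter one of these two edges for free.

We remove this option by replacing both edges with further Braess graphs. Stability with four players forces opposite priorities *inside* each copy. As a result, neither player of a suitable pair can cross a copy that the other one occupies.

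### 4.1 The Network

The graph $G^*$ has vertices $s,u,v,t,a_1,b_1,a_2,b_2$. Write $(x_1,y_1)=(s,u)$ and $(x_2,y_2)=(v,t)$. For a parameter $\lambda\ge 8$, the edges have the following weights.

| Edges | Weight $w_e$ |
|---|---|
| $(x_k,a_k),\ (a_k,b_k),\ (b_k,y_k)$ for $k=1,2$, and $(u,v)$ | $1$ |
| $(s,v),\ (u,t)$ | $\lambda$ |
| the direct edge $D=(s,t)$ | $\lambda^2$ |
| $(x_k,b_k),\ (a_k,y_k)$ for $k=1,2$ | $\lambda^3$ |

We call the path $W_k=x_ka_kb_ky_k$ a *wall*. The *spine* is the path consisting of $W_1$, $(u,v)$ and $W_2$. Edges of weight $\lambda^3$ are *heavy*. Two properties are immediate:

1. Every $s$–$t$ path other than the spine has an edge of weight at least $\lambda$.
2. Every $s$–$t$ path other than $D$ contains a heavy edge or an entire wall.

Let $f$ be any cost function with $f(1)=1$ and $f(2)\ge\lambda^4$, and set $c_e=w_ef$.

### 4.2 Consequences of Efficiency

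In this subsection we fix a stable protocol and assume that its PoA is at most $\lambda/8$ on instances with at most four players.

**Lemma 1.** For $n\le4$, every equilibrium with $n$ players has total payment less than $\lambda^n$, and its paths are edge-disjoint. For $n=3$ the total payment is at most $\lambda^3/4$.

*Proof.* The spine gives $\mathrm{OPT}(1)\le7$. The paths $sa_1b_1ut$ and $sva_2b_2t$ give $\mathrm{OPT}(2)\le6+2\lambda$. Adding $D$ gives $\mathrm{OPT}(3)\le 6+2\lambda+\lambda^2\le2\lambda^2$. The paths
$$D,\qquad sa_1ut,\qquad sb_1uva_2t,\qquad svb_2t$$
give $\mathrm{OPT}(4)\le5+2\lambda+\lambda^2+4\lambda^3<8\lambda^3$. Multiplying by $\lambda/8$ proves the bounds. An edge with two users would cost at least $\lambda^4$, so no such edge exists. ∎

**Lemma 2.** Every player pays less than $\lambda$ when she is alone on the spine. All but at most two players $i$ satisfy $\xi_{iD}(\{i\})\le\lambda^3/4$.

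*Proof.* The instance $\{i\}$ has an equilibrium in which $i$ pays less than $\lambda$. By property 1, her path is the spine.

Now take any three players and an equilibrium of their instance. By Lemma 1, their paths are edge-disjoint and avoid the heavy edges. By property 2, one of them uses $D$. She is alone there and pays at most $\lambda^3/4$. Hence no three players all violate the inequality. ∎

**Definition 3 (Separated Pair).** The wall $W_k$ *separates* players $i$ and $j$ if both
$$\sum_{e\in W_k}\xi_{ie}(\{i,j\})>\lambda^3-\lambda
\qquad\text{and}\qquad
\sum_{e\in W_k}\xi_{je}(\{i,j\})>\lambda^3-\lambda .$$

**Lemma 4.** For each $k\in\{1,2\}$, every set of four players contains a pair separated by $W_k$.

*Proof.* Take an equilibrium of the four players. Their paths are edge-disjoint, so they use all four edges out of $s$ and all four edges into $t$.

The user of $(s,b_1)$ must continue on $(b_1,u)$, which forces the user of $(s,a_1)$ onto $(a_1,u)$. The user of $(a_2,t)$ must come from $(v,a_2)$, which forces the user of $(b_2,t)$ to come from $(v,b_2)$. So, for either $k$, some player $i$ uses $x_ka_ky_k$, some player $j$ uses $x_kb_ky_k$, and $(a_k,b_k)$ is empty. We drop the index $k$.

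Player $i$ does not gain by replacing $(a,y)$ with $(a,b)$ and $(b,y)$. Player $j$ does not gain by replacing $(x,b)$ with $(x,a)$ and $(a,b)$. Therefore
$$\xi_{i,(a,b)}(\{i\})+\xi_{i,(b,y)}(\{i,j\})\ \ge\ \xi_{i,(a,y)}(\{i\})\ \ge\ \lambda^3,$$
$$\xi_{j,(a,b)}(\{j\})+\xi_{j,(x,a)}(\{i,j\})\ \ge\ \xi_{j,(x,b)}(\{j\})\ \ge\ \lambda^3 .$$
Since $(a,b)$ lies on the spine, the first term in each line is less than $\lambda$ by Lemma 2. So the second term exceeds $\lambda^3-\lambda$. As shares are non-negative, the wall separates $i$ and $j$. ∎

The two walls might separate different pairs. A small Ramsey argument finds a common one.

**Lemma 5.** Every set of 18 players contains a pair separated by both walls.

*Proof.* Color a pair red if $W_1$ separates it, and blue otherwise. Every two-coloring of the pairs of an 18-element set has four elements whose pairs all have one color [10]. By Lemma 4 for $k=1$, this color is red. By Lemma 4 for $k=2$, one of these red pairs is also separated by $W_2$. ∎

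### 4.3 An Inefficient Equilibrium

**Theorem 6.** Let $|\mathcal N|\ge20$. On the network of Section 4.1, every stable resource-aware protocol has PoA greater than $\lambda/8$, even with overcharging and even on instances with at most four players. In particular, for every $d\ge1$ there are costs $w_e\ell^d$ on $G^*$, with all $w_e>0$, for which every such protocol has PoA at least $2^{d/4}/8$.

*Proof.* Suppose that the PoA on these instances is at most $\lambda/8$. By Lemma 2, there are 18 players who pay at most $\lambda^3/4$ when alone on $D$. By Lemma 5, two of them are separated by both walls. When these two share $D$, they pay at least $\lambda^6$ in total. Name them $i$ and $j$ so that $\xi_{jD}(\{i,j\})\ge\lambda^6/2$.

In the instance $\{i,j\}$, place $j$ on the spine and $i$ on $D$.

Player $j$ pays less than $\lambda$. By property 1, any other path has an edge of weight at least $\lambda$. This edge is either empty or equal to $D$, and in both cases it would cost her at least $\lambda$.

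Player $i$ pays at most $\lambda^3/4$. By property 2, any other path contains an empty heavy edge or an entire wall occupied by $j$. In both cases it would cost her more than $\lambda^3-\lambda>\lambda^3/4$.

So the profile is an equilibrium with two players and cost at least $\lambda^2$. This contradicts Lemma 1.

For the last statement, take $f(\ell)=\ell^d$ and $\lambda=2^{d/4}$. If this $\lambda$ is below 8, the bound is trivial. ∎

**Remark 7.** A prediction of two players has error at most 2 on every instance used above. So no function of the prediction error bounds the PoA on DAGs. Randomization does not help either. Twenty players have 6195 non-empty subsets of size at most four. For any distribution over stable protocols, the worst equilibrium of one fixed subset therefore has expected ratio at least $\lambda/(8\cdot6195)$.

### 4.4 Series-Parallel Graphs Are the Boundary

A *two-terminal DAG* is a DAG in which every vertex and edge lies on an $s$–$t$ path. Call a class of such graphs *closed* if it has two properties:

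- **Substitution.** Replacing an edge of a member with a copy of a member gives a member.
- **Topological minors.** If a member has a subgraph that is a subdivision of a two-terminal DAG $H$, then $H$ is a member.

A two-terminal DAG is series-parallel if and only if it contains no subdivision of the Braess graph [15]. In particular, the series-parallel graphs form a closed class.

**Theorem 8.** Consider symmetric games with convex costs on a closed class, with $|\mathcal N|\ge20$. If every member is series-parallel, some stable protocol has PoA 1. Otherwise, stable resource-aware protocols have unbounded PoA.

*Proof.* The first case is the theorem of [4] that the incremental protocol has PoA 1 on series-parallel graphs with convex costs.

In the second case the class contains the Braess graph, and hence also the graph with two parallel edges. Substitute the Braess graph for one of these two edges. Then substitute it again for the edges $(s,u)$ and $(v,t)$. The result is $G^*$, and Theorem 6 applies. ∎

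## 5 Directed Acyclic Graphs with General Cost Functions

Theorem 6 uses costs that rise sharply when a second user arrives. If every edge can cheaply carry several users, the designer has more freedom, because some of them need not pay. The Never-Walk-Alone protocol of [4] relies on such users. In this section we show that this freedom does not rescue rank-based protocols.

Let $\mathcal C$ be a class of cost functions, not necessarily convex. Assume that it is closed under multiplication by positive constants and that $0<c(1)<\infty$ for every $c\in\mathcal C$. Define
$$\beta_n=\sup_{c\in\mathcal C}\frac{c(n)}{c(1)} .$$
Until Theorem 11, assume that some $\beta_n$ is infinite, and let $K\ge1$ be the largest index with $\beta_K<\infty$.

### 5.1 Structure of the Network

Let $r=3K+1$ and $Q=3r$. The graph $H_K=(V,E)$ starts from three internally disjoint $s$–$t$ paths, each with edges
$$e_0,\ m_1,\ e_1,\ \dots,\ m_r,\ e_r .$$
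These edges have *level* 0, and the edges $m_j$ are called *connectors*. Number the three copies of $m_j$ by $q=3j-2,\ 3j-1,\ 3j$. For connector $q$, with tail $x$ and head $y$, add two vertices $a_q,b_q$ and the following edges.

| Edges | Level |
|---|---|
| $(x,a_q),\ (a_q,t),\ (s,b_q),\ (b_q,y)$ | $2q-1$ |
| a direct edge $D_q=(s,t)$ | $2q$ |
| $(s,a_q),\ (b_q,t)$ | $3Q+1-q$ |

A *chain* consists of one initial path and the non-direct edges added for its connectors. Thus $H_K$ is a DAG, and it is the parallel composition of three chains and $Q$ direct edges.

For $0\le k\le3Q$, call connector $q$ *cut* if $2q-1\le k<3Q+1-q$, and *restored* if $k\ge3Q+1-q$. Define a set $F_k$ of paths, starting from the three initial ones:

- Remove each cut connector $q$. End the piece before it through $a_q$, and start the piece after it through $b_q$.
- Keep each restored connector $q$ in place, and add the paths $sa_qt$ and $sb_qt$.
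- Add each $D_q$ with $2q\le k$.

Each increase of $k$ adds one to the number of paths, so $F_k$ has $k+3$ paths. They are internally vertex-disjoint and use only edges of level at most $k$. They use every such edge that is incident to $s$ or $t$.

Fix a target $\alpha\ge1$ and a number $\lambda>\alpha\beta_KK|E|$. Choose $f\in\mathcal C$ with $f(1)=1$ and $f(K+1)\ge(K+1)\lambda^{3Q+1}$. An edge of level $k$ receives the cost function $\lambda^kf$. Call a profile *cheap* if its total payment is at most $\alpha\,\mathrm{OPT}$.

**Lemma 9.** For $0\le k\le 3Q$, we have $\alpha\,\mathrm{OPT}(K(k+3))<\lambda^{k+1}$. Every cheap profile with $K(k+3)$ players places exactly $K$ of them on each path of $F_k$.

*Proof.* Placing $K$ players on each path of $F_k$ costs at most $\beta_K|E|\lambda^k$, which gives the inequality.

A cheap profile therefore uses only edges of level at most $k$, each with load at most $K$. Exactly $k+3$ such edges leave $s$, and exactly $k+3$ enter $t$. All of these must carry $K$ players.

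Consider a connector $q=(x,y)$. If it is cut, conservation at $a_q$ and $b_q$ puts load $K$ on $(x,a_q)$ and $(b_q,y)$. The connector is then empty, because $y$ has only one outgoing edge. If it is restored, the full edges $(s,a_q)$ and $(b_q,t)$ force $(x,a_q)$ and $(b_q,y)$ to be empty. If it is neither, these two edges are empty because their level exceeds $k$.

Conservation along each chain now determines all the loads, and they are those of $F_k$. Since its paths are internally vertex-disjoint, each player follows one of them. ∎

### 5.2 Reordering an Efficient Equilibrium

The restored connectors force the protocol to stabilize an early set of paths again, this time next to occupied direct edges. We will delete some players from such an equilibrium and reorder the rest.

**Lemma 10.** Suppose that a rank-based protocol has a cheap equilibrium with $K(k+3)$ players for every $0\le k\le3Q$. Then it also has an equilibrium with at most $K(3Q+3)$ players, finite payments, and cost greater than $\alpha\,\mathrm{OPT}$.

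*Proof.* Call the $K$ players on one path a *group*. The *slot* of an outside player in a group is the number of its members who precede her. Her price for joining an edge used by the group depends only on the edge and the slot. By the choice of $f$, every edge has a slot with price at least $\lambda^{3Q+1}$. Fix one and call it the *barred slot* of the edge.

When groups use disjoint paths, a member's payment depends only on her path and her rank in the group. So Lemma 9 gives:

$$\text{a member of a group on a path of } F_k \text{ pays less than } \lambda^{k+1}. \tag{1}$$

**Choosing a connector.** In a given chain, call $j\in\{1,\dots,r\}$ *new* if the barred slot of $e_{j-1}$ differs from those of $e_j,\dots,e_r$. Different new indices have different barred slots, and none equals that of $e_r$. There are $K+1$ slots, so each chain has at most $K$ new indices. As $r=3K+1$, we can fix an index $j$ that is new in none of the chains.

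Let $T=\lambda^{6j-5}$. Call a player *rich* if she pays at least $T$, and *poor* otherwise. Call a slot *dear* if its price is at least $T$.

Consider the cheap equilibrium for $k=2Q$. Each of the edges $D_{3j-2},D_{3j-1},D_{3j}$ costs at least $\lambda T\ge KT$, so each has a rich user. Among their rich users, take the first and the last in the ordering. Let $D_q$ be one of the three edges used by neither. Neither player gains by moving to $D_q$. Hence $D_q$ has a dear slot somewhere before its first rich member, and a dear slot somewhere after its last rich member. This property depends only on ranks.

Let $\sigma_1$ be the largest dear slot before the first rich member of $D_q$. Let $\sigma_2$ be the smallest dear slot after the last one. Call the chain containing connector $q$ *active*.

**Deleting players.** Let $\mathbf S$ be the cheap equilibrium for $k=3Q+1-q$. Exactly the connectors $1,\dots,q-1$ are cut at this level, so the paths of $\mathbf S$ include those of $F_{2q-2}$ and $D_q$. Delete all other groups.

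There remain $K(2q+2)$ players, and their profile costs at least $\lambda^{2q}$. By Lemma 9 for $k=2q-1$, this exceeds $\alpha\,\mathrm{OPT}$. It remains to reorder the players so that the profile is an equilibrium.

Call a path *old* if it is $D_q$ or if all its edges have level at most $2q-2$. The deletion does not affect the users of old paths. Every edge of level at least $2q-1$, except $D_q$, is now empty.

By (1), members of $D_q$ pay less than $\lambda^{2q+1}$, and everyone else pays less than $\lambda^{2q-1}$. Consequently, a deviation to a path that is not old can be profitable only if its highest level is $2q-1$ and the deviator is a rich member of $D_q$. Also by (1), everyone in the active chain is poor, since its paths belong to $F_{6j-6}$.

**Choosing slots.** The active chain has one group through each of $e_0,\dots,e_{j-2}$, and one *long* group through $e_{j-1},\dots,e_r$. For each of the former, choose the barred slot of its edge $e_i$. For the long group, choose the barred slot of $e_{j-1}$. Since $j$ is not new, this is also the barred slot of one of $e_j,\dots,e_r$.

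These choices have the following property.

> (∗) Let an $s$–$t$ path use only levels up to $2q-1$ and share an edge with a group of the active chain. Then it contains an edge of that group on which the chosen slot is barred.

Indeed, at these levels, a path that meets the group through $e_i$, for $i\le j-2$, must contain $e_i$. A path that meets the long group must contain $e_{j-1}$ or all of $e_j,\dots,e_r$. Note also that a path whose highest level is $2q-1$ contains $e_{j-1}$ or $e_j$, so it meets the long group.

**Reordering.** Let $g$ and $h$ be the first and last rich members of $D_q$, possibly equal. Call the remaining players outside $D_q$ and the active chain *outsiders*. Divide the players into three classes.

| Players | Early | Middle | Late |
|---|---|---|---|
| group of the active chain with chosen slot $\sigma$ | ranks $\le\sigma$ | none | ranks $>\sigma$ |
| members of $D_q$ | ranks $\le\sigma_1$ | ranks in $(\sigma_1,\sigma_2]$ | ranks $>\sigma_2$ |
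| outsiders | before $g$ | between $g$ and $h$ | after $h$ |

List the early, middle and late players in that order, keeping the previous order within each class. Reassign identities so that this list agrees with the global ordering.

The order within each group is unchanged, so all payments are unchanged. The order among the outsiders is also unchanged, and every rich member of $D_q$ is in the middle class. We now check each deviation of a player $i$ to a path $P$ that has not already been excluded.

**$P$ lies in the active chain.** Consider a group other than her own that meets $P$. Let $\sigma$ be its chosen slot and $\tau$ her previous slot in it. Her new slot is $\min(\tau,\sigma)$, $\sigma$ or $\max(\tau,\sigma)$, according to whether she is early, middle or late. So it is either unchanged or equal to $\sigma$.

If it equals $\sigma$ for some such group, then by (∗) she would pay at least $\lambda^{3Q+1}$, which is not profitable. This always happens when $P$ is not old, because then she is in the middle class and $P$ meets the long group. In the remaining case, $P$ is old and costs her exactly what it did in $\mathbf S$.

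**$P$ is $D_q$.** If $i$ is in the middle class, she is an outsider between $g$ and $h$, and her slot is unchanged. If she is early, her slot changes from $\tau$ to $\min(\tau,\sigma_1)$, so we may assume that $\tau>\sigma_1$.

We claim that she is poor. This is known if she belongs to the active chain. Otherwise she is an outsider before $g$, so $\tau$ is not dear by the choice of $\sigma_1$. She did not want this slot in $\mathbf S$, so she is poor. Her new slot $\sigma_1$ is dear, and she does not gain. The case of a late player is symmetric.

**$P$ lies elsewhere.** Then $P$ is old and is used only by outsiders. If the position of $i$ relative to the outsiders is unchanged, $P$ costs her what it did in $\mathbf S$. This covers all outsiders and all rich members of $D_q$.

Any other player is poor. By the definition of the classes, if her position relative to the outsiders has changed, it is now that of $g$ or $h$. So $P$ costs her what it would have cost $g$ or $h$ in $\mathbf S$. This is at least $T$, since $g$ and $h$ are rich and $\mathbf S$ is an equilibrium.

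No deviation is profitable, and the lemma follows. ∎

### 5.3 The Classification

**Theorem 11.** Let $\mathcal C$ be closed under positive scaling, with $0<c(1)<\infty$ for all $c\in\mathcal C$.

1. If every $\beta_n$ is finite, equal sharing has PoA at most $n\beta_n$ on instances with $n$ players, in every network.
2. Otherwise, let $K$ be the largest index with $\beta_K<\infty$, and let $|\mathcal N|\ge n_0=K(27K+12)$. For every $\alpha$ there are costs from $\mathcal C$ on the fixed DAG $H_K$ such that every stable rank-based protocol has PoA greater than $\alpha$. This holds with overcharging, on symmetric instances with at most $n_0$ players.

*Proof.* For the first part, a player who moves to her path $P$ in an optimal profile pays at most
$$\sum_{e\in P}c_e(n)\le\beta_n\sum_{e\in P}c_e(1)\le\beta_n\,\mathrm{OPT}.$$
She pays no more in an equilibrium, and summing over the players gives the bound.

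For the second part, note that $n_0=K(3Q+3)$. A stable protocol with PoA at most $\alpha$ satisfies the hypothesis of Lemma 10, whose conclusion is then a contradiction. ∎

The restriction to rank-based protocols can be traded for an arbitrarily small tolerance. The proof is in the appendix.

**Corollary 12.** In the second case of Theorem 11, fix $\alpha$ and the corresponding costs, and let $\mathcal N$ be infinite. For every stable resource-aware protocol and every $\varepsilon>0$, some instance with at most $n_0$ players has an $\varepsilon$-equilibrium with total payment greater than $\alpha\,\mathrm{OPT}$.

## 6 Multicast Games with Concave Cost Functions

With concave costs, equal sharing charges at most $c_e(1)$ for an edge $e$. Each player therefore pays at most $\mathrm{OPT}$ in equilibrium, which gives the familiar upper bound of $n$. We show that knowledge of the network and overcharging do not improve on it.

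**Theorem 13.** For every $n$ there is a multicast game on a DAG, with constant cost functions and at most $4n^2$ potential players, in which every resource-aware protocol has PoA at least $n$ on instances with $n$ players, even with overcharging.

*Proof.* Choose a prime $p$ with $n\le p\le2n$. The affine plane over $\mathbb F_p$ has $p^2$ points and $p^2+p$ lines. Create a player with source $s_x$ for every point $x$, and a vertex $v_L$ for every line $L$. Add an edge $(s_x,v_L)$ of cost 0 whenever $x\in L$, and an edge $(v_L,t)$ of constant cost 1 for every $L$.

Given the protocol, fix for each player a line whose route is cheapest for her when she is alone. There are more lines than players, so some line $L$ is chosen by nobody. Activate $n$ points of $L$ and place each on her chosen route.

Every line other than $L$ contains at most one active point, and $L$ is unused. Each player is therefore alone on her route and would be alone on any alternative, so the profile is an equilibrium. It costs at least $n$, whereas routing everyone through $v_L$ costs 1. ∎

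## A Deferred Proof

### A.1 Proof of Corollary 12

We may assume that every equilibrium with at most $n_0$ players is cheap, since otherwise we are done. Order a countably infinite subset of $\mathcal N$.

For a positive integer $m$, partition $[0,\infty]$ into $[m,\infty]$ and $m^2$ intervals of length $1/m$. For each $\ell\le n_0$, color every $\ell$-set of players by the intervals containing its shares, listed by edge and rank. By Ramsey's theorem [2], any finite coloring of the $\ell$-subsets of an infinite set is constant on the $\ell$-subsets of some infinite subset. Applying this for $\ell=1,\dots,n_0$ gives a set $N_m$ of $n_0$ players in which the interval of a share depends only on the edge, the load and the rank.

For each $m$ and each $0\le k\le3Q$, fix an equilibrium of the first $K(k+3)$ players of $N_m$. There are finitely many assignments of ranks to paths, and $[0,\infty]$ is compact. So we can pass to a subsequence along which these assignments are constant and all shares converge.

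The limits define a rank-based protocol for up to $n_0$ players. Cost coverage, the equilibrium conditions and cheapness are weak inequalities between finite sums, so they hold in the limit. By Lemma 10, the limit protocol has an equilibrium with finite payments and cost greater than $\alpha\,\mathrm{OPT}$.

Assign the first players of $N_m$ to the paths of this equilibrium according to rank. The cost of the profile is the same. The payments, and the prices of the finitely many deviations, converge to their values under the limit protocol. For large $m$, the profile is therefore an $\varepsilon$-equilibrium of the original protocol. ∎
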